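# Look-Ahead Contextual Learning for Unit Commitment in Microgrids: Regret Bounds Against the Optimal Dynamic Policy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online unit commitment (UC) in a microgrid with $J$ thermal units and a context made of a cyclic time index and $d$ continuous variables. The algorithm of Lee, Tekin, van der Schaar, and Lee has regret $O(T^{(d+3J+2)/(d+3J+3)})$ against a myopic benchmark. We improve both the exponent and the benchmark. Under their Lipschitz assumption, we reduce the myopic regret to $O(T^{(d+1)/(d+2)})$. Our main result concerns the best causal policy that knows the law of the uncertainties and plans under the minimum up/down time, ramp, and reserve constraints. If the context is Markov and the law of the next observation is $\alpha$-Hölder in the context in Hellinger distance, a look-ahead algorithm has regret $\tilde O(T^{(d+\alpha)/(d+2\alpha)})$ against this policy over a given horizon $T$. It needs no resets, no mixing assumption, and no knowledge of the smoothness. Its regret is polynomial in $J$, although its running time is exponential in $J$. A lower bound shows that both exponents are optimal.**

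***Index Terms*—Contextual learning, unit commitment, microgrids, minimax regret, exogenous dynamics.**

## I. Introduction

A microgrid that relies on wind and solar power must commit its thermal units before the net load is known. Each commitment also restricts later ones, because units have start-up costs, minimum up/down times, and ramp limits. An operator without a reliable statistical model must therefore learn both the current net load and the value of being prepared for later periods.

Data-driven unit commitment (UC) has been approached through contextual sample average approximation [2], reinforcement learning [3], and competitive analysis [4]. The work closest to ours is that of Lee et al. [1], who proved a regret bound for an adaptively partitioned contextual learning algorithm, AP-CLUC. With $J$ units, a time index, and $d$ further context variables, their Theorem 1 and Corollary 1 give the worst-case order $T^{(d+3J+2)/(d+3J+3)}$.

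That bound leaves two gaps. First, its exponent tends to one as units are added. Second, its benchmark minimizes only the current cost, starting from the learner's own state. This benchmark can be worse than the optimal schedule by a constant amount per period (Section V-B). The bound therefore does not control the long-run cost in the UC problem that [1] formulates.

The first gap can be closed by standard nonparametric arguments, in the spirit of [5], [6]. The second is not covered by the learning results known to us. The regret bounds in [7], [8] exploit exogenous dynamics, but they concern episodic problems with finite or linear structure. Those in [7], for example, are polynomial in the episode length, whereas a microgrid runs for a single episode of length $T$. The bounds for continuous average-reward problems in [9], [10] need a bounded bias span or uniform ergodicity. They also need transition laws that are continuous in total variation in the full state, which fails for deterministic unit dynamics. Table I summarizes the comparison.

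**TABLE I. Comparison With Related Works** (constants and logarithms omitted)

| | Benchmark | Main requirement | Regret |
|---|---|---|---|
| [1] | Myopic | Lipschitz net-load law | $T^{\frac{d+3J+2}{d+3J+3}}$ |
| [7] | Optimal policy | Finite states, resets | Polynomial in episode length |
| [10] | Optimal average reward | Uniform ergodicity, Lipschitz kernel | $T^{1-1/(2d_S+d_z+3)}$, with state dimension $d_S$ and zooming dimension $d_z$ |
| Theorem 2 | Myopic | Lipschitz net-load law | $T^{\frac{d+1}{d+2}}$, optimal |
| Corollary 1 | Optimal causal policy | Markov context, Hellinger–Hölder law | $T^{\frac{d+\alpha}{d+2\alpha}}$, optimal |

Our contributions are as follows.

- We develop a look-ahead contextual learning algorithm for UC (LA-CLUC). For every bounded exogenous process, we bound its regret against the optimal causal policy in terms of the number of visited context cells and a Markov approximation error (Theorem 1).
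- For Markov contexts with an $\alpha$-Hölder law in Hellinger distance, this gives regret $\tilde O(T^{(d+\alpha)/(d+2\alpha)})$, without mixing and without knowledge of $\alpha$ (Corollary 1).
- Under the assumptions of [1], we bound the regret considered there by $O(T^{(d+1)/(d+2)})$, with no logarithmic factor (Theorem 2).
- We show that neither exponent can be improved (Theorem 3).

Several of our tools are borrowed. The planner combines Halpern's iteration [11], [12] with recursive sampling, as Lee, Bravo, and Cominetti [13] did for finite problems with a simulator. The union bound over update orders adapts the profiles of Zhang et al. [14]. Span truncation appears in [15], and the lazy selection rule is from [16]. Change of measure in Hellinger distance is a familiar device in reinforcement learning [18]. The new steps are a merging rule for UC constraints, a regret decomposition that needs no mixing, and a concentration bound strong enough to pass from a finite Markov model to one continuous trajectory.

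Section II gives the system model, and Section III defines the problem. Section IV presents the algorithms and their regret bounds. Section V contains the lower bound and examples, and Section VI concludes. Proofs are in the appendices.

## II. System Model

We use the model of [1] with zero scheduling lead time, as in the analysis there. The periods are $t=1,\dots,T$, where $T\ge2$ is known.

Unit $j\in\{1,\dots,J\}$ has a status $u_j\in\{0,1\}$ and an output $p_j$. The output is $0$ when the unit is off and lies in $[p_j^{\min},p_j^{\max}]$ when it is on. Its ramp limit $RR_j>0$ satisfies $p_j^{\min}\le RR_j\le p_j^{\max}$. Without the first inequality the unit could never start or stop, and the second is no restriction.

Let $MUT_j$ and $MDT_j$ be the minimum up and down times. As in [1], the start-up cost depends on the down time only up to a cap $PDT_j$. Fix an integer

$$\tau\ge\max_j\max\{MUT_j,\ MDT_j,\ PDT_j,\ p_j^{\max}/RR_j\}.$$

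The counter $n_j\in\{1,\dots,\tau\}$ is the number of consecutive periods spent in the current status, capped at $\tau$.

The set $\mathcal S$ consists of all states $s=(u_j,p_j,n_j)_{j\le J}$ that meet the spinning reserve requirement

$$\sum_j u_j(p_j^{\max}-p_j)\ge SR. \tag{1}$$

The set $\mathcal A(s)$ of feasible schedules consists of all $s'\in\mathcal S$ with correctly updated counters such that, for every $j$,

$$|p_j'-p_j|\le RR_j, \tag{2}$$

$$(u_j,u_j')=(1,0)\Rightarrow n_j\ge MUT_j,\qquad (u_j,u_j')=(0,1)\Rightarrow n_j\ge MDT_j. \tag{3}$$

Holding all statuses and outputs is always feasible. Period $t$ begins in state $s_t$, and the operator selects $s_{t+1}\in\mathcal A(s_t)$. The initial state $s_1\in\mathcal S$ is given.

The net load $\omega_t$, which is the demand minus the renewable output, is bounded and is revealed at the end of the period. The operator pays $C(s_t,s_{t+1},\omega_t)$, the sum of the fuel, start-up, load shedding, and curtailment costs of [1]. This function is known and depends on $s_t$ only through its statuses and counters. After rescaling, it has the following properties:

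- $\omega\in[0,1]$, $C\in[0,1]$, and $C$ is $1$-Lipschitz in $\omega$.
- Changing each scheduled output $p_j$ by at most $\eta p_j^{\max}$, with the statuses fixed, changes $C$ by at most $\eta$.

Let $y_t\in[0,1]^m$ collect the quantities observed at the end of period $t$, with $\omega_t$ as its first coordinate. The process $(y_t)$ is exogenous: it is unaffected by the schedules and independent of the operator's randomization.

The context is $x_t=(h_t,v_t)$, where $h_t$ cycles through $\{0,\dots,H-1\}$ and $v_t\in[0,1]^d$, with $d\ge1$. The first context is given. Each coordinate of $v_{t+1}$ is a prescribed coordinate of $(v_t,y_t)$. This covers the windows of past loads and weather used in [1]. It also covers arbitrary exogenous context arrivals, since $v_{t+1}$ may be included in $y_t$.

## III. Unit Commitment Problem

Let $\mathcal F_t=\sigma(y_1,\dots,y_{t-1})$, and write $\mathbb E_t$ for expectation given $\mathcal F_t$. Put $c_t(s,s')=\mathbb E_t\,C(s,s',\omega_t)$. A *causal policy* selects $s_{t+1}\in\mathcal A(s_t)$ using $\mathcal F_t$ and independent randomization.

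Let $\mathrm{OPT}(T)$ be the infimum of the expected total cost over all causal policies. These policies may use the law of $(y_t)$, the whole history, and continuous outputs. The *policy regret* of an algorithm is

$$R(T)=\mathbb E\sum_{t=1}^T C(s_t,s_{t+1},\omega_t)-\mathrm{OPT}(T). \tag{4}$$

Thus $R(T)/T$ is its excess average cost. The regret studied in [1] is the *myopic regret*

$$R^{\rm my}(T)=\mathbb E\sum_{t=1}^T\Big[c_t(s_t,s_{t+1})-\min_{s'\in\mathcal A(s_t)}c_t(s_t,s')\Big]. \tag{5}$$

Write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We consider two smoothness assumptions, each imposed only where it is stated.

*Assumption 1:* Given $\mathcal F_t$, the net load $\omega_t$ has distribution function $F_{x_t}$, and for all $h,v,v'$,

$$\int_0^1|F_{h,v}(z)-F_{h,v'}(z)|\,dz\le L\|v-v'\|_\infty.$$

*Assumption 2:* Given $\mathcal F_t$, the observation $y_t$ has law $P_{x_t}$. For some $\alpha\in(0,1]$ and all $h,v,v'$,

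$$\mathrm{Hel}(P_{h,v},P_{h,v'})\le L\|v-v'\|_\infty^\alpha.$$

Assumption 1 follows from Assumption 1 of [1]. Assumption 2 also governs the next context, which matters for planning. It does not require the context process to be irreducible or to mix.

## IV. Look-Ahead Contextual Learning

### A. How LA-CLUC Learns Without Mixing

The learner and the optimal policy face the same weather and load. Hence only *differences* of future costs between unit states matter. These differences are bounded, because a microgrid can join any feasible schedule in bounded expected time. Put

$$\Lambda=10J\tau.$$

Let $\bar{\mathcal S}$ be the set of states in which each running unit has an output in $p_j^{\min}+(RR_j/T)\mathbb Z_{\ge0}$. Then $|\bar{\mathcal S}|\le(\tau(\tau T+2))^J$. Write $\bar{\mathcal A}(s)=\mathcal A(s)\cap\bar{\mathcal S}$.

*Lemma 1:* There is a randomized *merging rule* with the following property. Fix $s_1\in\mathcal S$ and any feasible target sequence $s_1^\circ,s_2^\circ,\dots$ The rule selects $s_{t+1}\in\mathcal A(s_t)$ after seeing the target up to $s_{t+1}^\circ$. It achieves $s_t=s_t^\circ$ for all $t>\nu$, where $\mathbb E\nu\le\Lambda$. If $s_1$ and the target lie in $\bar{\mathcal S}$, so do all selected states.

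*Proof:* See Appendix A. ■

LA-CLUC estimates the cost differences by an iteration whose increments shrink like $1/k$. Each increment is estimated from its own samples, and later increments need fewer of them. This avoids estimating the transition law of the context.

### B. Algorithm Description

Put $\bar l=\lceil\log_2T\rceil$. For $0\le l\le\bar l$, a *level-$l$ cell* consists of a time index and a dyadic cube of side $2^{-l}$ in $[0,1]^d$. Dyadic intervals are half-open, except that the last one contains $1$. Let $\mathcal B_l$ be the set of these cells, and let $b_t$ be the cell of $x_t$.

Let $\bar y_t$ be obtained by replacing each coordinate of $y_t$ by the left endpoint of its level-$\bar l$ interval. It takes values in a set $\mathcal Y$ with $|\mathcal Y|\le(2T)^m$. The context update gives a known map $\psi$ such that $b_{t+1}=\psi(b_t,\bar y_t)$.

LA-CLUC simulates one *base learner* for each level $l\le\bar l$ and each depth $\kappa\in\{1,2,4,\dots\}$ with $\kappa\le T$. We first describe base learner $(l,\kappa)$.

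*Batches.* The observation $\bar y_t$ is stored in cell $b_t$. Each cell divides its samples, in order of arrival, into batches $r=0,1,\dots$ Batch $r$ consists of consecutive *layers* $k=0,\dots,\kappa$ of sizes

$$N_{r,k}=\lceil 2^r\kappa/\max\{k,1\}\rceil .$$

With $N_r=\sum_kN_{r,k}$ and $\lambda=3+\ln T$, we have

$$2^{r+1}\kappa\le N_r\le\lambda2^r\kappa,\qquad N_{r+1}\le2N_r. \tag{6}$$

A cell is *ready* once it has a complete batch. It then uses only its last complete batch.

*Planning.* For a ready cell $b$, let $\hat c_b(s,s')$ be the average of $C(s,s',\cdot)$ over the rounded net loads in layer $0$. For a map $f:\mathcal B_l\to\mathbb R^{\bar{\mathcal S}}$, let $\hat E_{b,k}f$ be the average of $f(\psi(b,y))$ over the samples $y$ in layer $k$. If $b$ is not ready, set $\hat c_b=0$ and $\hat E_{b,k}f=0$.

For $U,Z\in\mathbb R^{\bar{\mathcal S}}$, define

$$(\mathcal T_bU)(s)=\min_{s'\in\bar{\mathcal A}(s)}\{\hat c_b(s,s')+U(s')\},\qquad (\Pi Z)(s)=\max\{Z(s)-\max Z,\,-\Lambda\}.$$

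The *plan* starts from $V_0=U_0=0$. For $k=1,\dots,\kappa$ and all cells $b$, it computes

$$V_k(b)=\frac{k}{k+2}\,\Pi\mathcal T_bU_{k-1}(b),\qquad U_k(b)=U_{k-1}(b)+\hat E_{b,k}(V_k-V_{k-1}). \tag{7}$$

It is recomputed from the start whenever a batch is completed.

*Virtual schedule.* The initial state $\tilde s_1$ is $s_1$ with its outputs rounded down to the grid. Using a fixed tie-breaking rule, the base learner selects

$$\tilde s_{t+1}\in\operatorname*{argmin}_{s'\in\bar{\mathcal A}(\tilde s_t)}\{\hat c_{b_t}(\tilde s_t,s')+U_\kappa(b_t)(s')\}. \tag{8}$$

Because $(y_t)$ is exogenous, the cost $C_t^g$ of every base learner $g$ in period $t$ can be computed without operating its schedule.

**Algorithm 1: LA-CLUC.**

1. Set $\eta=T^{-1/2}$. Draw a base learner $g_1$ uniformly, and start the merging rule with its virtual schedule as the target.
2. In period $t$, compute (8) for every base learner. Operate the schedule given by the merging rule.
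3. Observe $y_t$. Compute all costs $C_t^g$, and update the batches and plans.
4. With probability $\exp(-\eta C_t^{g_t})$, set $g_{t+1}=g_t$. Otherwise, draw $g_{t+1}$ from $q_{t+1}(g)\propto\exp(-\eta\sum_{t'\le t}C_{t'}^g)$ and restart the merging rule with the new target.
5. Return to step 2 for the next period.

For the myopic benchmark, a simpler algorithm suffices.

**Algorithm 2: M-CLUC.**

1. For each time index, start with the single active cube $[0,1]^d$.
2. In period $t$, find the active cube containing $x_t$. If it has no samples, hold the schedule. Otherwise, minimize the average of $C(s_t,s',\omega)$ over its stored net loads, subject to $s'\in\mathcal A(s_t)$.
3. Store $\omega_t$ in that cube. When a level-$l$ cube holds $4^l$ samples, replace it by its $2^d$ children, which start empty.

M-CLUC keeps the adaptive partitioning idea of AP-CLUC. It does not partition the down times, and it does not discretize the outputs.

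### C. Regret Bounds

Let $X_l$ be the expected number of distinct level-$l$ cells visited in periods $1,\dots,T$. Let $\bar P_t$ be the law of $\bar y_t$ given $\mathcal F_t$. The Markov approximation error at level $l$ is defined by

$$\varepsilon_l^2=\min_{(Q_b)_{b\in\mathcal B_l}}\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{Hel}^2(\bar P_t,Q_{b_t}), \tag{9}$$

where each $Q_b$ is a distribution on $\mathcal Y$.

*Theorem 1:* In the model of Section II, for every exogenous process, LA-CLUC satisfies (1)–(3) in every period, and

$$R(T)\le B\min_{0\le l\le\bar l}\Big\{\sqrt{TX_l}+T\varepsilon_l\Big\},\qquad B=c_0J\tau\sqrt{J+d+m}\,\ln^2(2H\tau T),$$

where $c_0$ is an absolute constant.

*Proof:* See Appendix B. ■

The theorem is informative when the cells approximately determine the law of the next observation. To state the resulting rate, put

$$\Psi=L^{\frac d{d+2\alpha}}H^{\frac\alpha{d+2\alpha}}T^{\frac{d+\alpha}{d+2\alpha}}.$$

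*Corollary 1:* Under Assumption 2, $\varepsilon_l\le L2^{-\alpha l}$ for every $l$. If also $L\ge1$ and $T\ge HL^{d/\alpha}$, then LA-CLUC satisfies $R(T)\le3B\Psi$.

*Proof:* See Appendix C. ■

*Remark 1:* LA-CLUC uses neither $L$ nor $\alpha$. It also adapts to the context arrivals. Under Assumption 2, if $X_l=O(2^{d_0l})$ uniformly in $T$ for some $d_0\ge1$, then Theorem 1 gives the exponent $(d_0+\alpha)/(d_0+2\alpha)$.

The next theorem is the direct counterpart of Theorem 1 and Corollary 1 of [1]. Let $K_l(T)$ be the number of level-$l$ cubes of M-CLUC, over all time indices, that receive a sample by period $T$.

*Theorem 2:* Under Assumption 1, for any context arrivals, M-CLUC satisfies

$$R^{\rm my}(T)\le(3+2L)\sum_{l\ge0}2^l\,\mathbb EK_l(T).$$

In particular, if $T\ge H$, then $R^{\rm my}(T)\le2^{d+4}(3+2L)H^{\frac1{d+2}}T^{\frac{d+1}{d+2}}$.

*Proof:* See Appendix D. ■

### D. Computational Complexity

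A base learner needs tables only for its ready cells, of which there are at most $T/\kappa$. One plan therefore takes $O(T|\bar{\mathcal S}|^2)$ arithmetic operations and cost evaluations. There are $O(\log^2T)$ base learners, and each computes at most $T$ plans. LA-CLUC is thus polynomial in $T$ and $\tau$ for fixed $J$. Like AP-CLUC with full virtual updates, it is exponential in $J$. M-CLUC solves one single-period UC problem per period.

## V. Lower Bound and Examples

### A. Optimality of the Exponents

*Theorem 3:* Let $J,d,H\ge1$, $\alpha\in(0,1]$, $L\ge1$, and $T\ge\max\{2,HL^{d/\alpha}\}$. There is a $J$-unit system with $\tau=1$ and $m=d+1$ such that, for every algorithm, some process satisfying Assumption 2 gives

$$R(T)=R^{\rm my}(T)\ge2^{-d-8}\Psi.$$

If $\alpha=1$, the process also satisfies Assumption 1.

*Proof:* See Appendix E. ■

Thus Corollary 1 has the optimal dependence on $T$, $H$, and $L$ up to logarithms, and Theorem 2 has the optimal dependence on $T$ and $H$. We do not claim that the dependence on $J$ or $\tau$ is optimal.

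### B. Cost of the Myopic Benchmark

Consider one unit that is initially off, with $p^{\min}=p^{\max}=RR=1$, minimum up/down times of one period, and $SR=0$. Let $\omega_t=1$ for all $t$. Fuel is free, a start-up costs $1/2$, and shedding the whole load costs $1/4$ per period.

The myopic benchmark never starts the unit and pays $T/4$. Starting it at once costs $1/2$ in total. Hence zero myopic regret is compatible with policy regret at least $T/4-1/2$.

### C. Autoregressive Load and Weather

Suppose $y_t$ is a fixed function, such as clipping, of a Gaussian vector with mean $f(h_t,v_t)$ and covariance $\sigma^2I$. Suppose also that $\|f(h,v)-f(h,v')\|_2\le L_f\|v-v'\|_\infty$.

Two such Gaussian laws with means $\mu,\mu'$ have squared Hellinger distance $2(1-e^{-\|\mu-\mu'\|_2^2/(8\sigma^2)})$. Applying a fixed function cannot increase this distance. Assumption 2 therefore holds with $\alpha=1$ and $L=L_f/(2\sigma)$, with no stability condition on $f$.

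For the dimensions used in the experiments of [1], namely $d=2$ and $J=4$, the myopic regret exponent in [1] is $16/17$. Theorem 2 gives $3/4$ for the myopic regret. In this autoregressive model, Corollary 1 gives $3/4$ for the policy regret as well.

## VI. Conclusion and Future Work

We determined the optimal exponent for the myopic regret studied in [1]. For Markov contexts with a Hellinger–Lipschitz law, we attained the same exponent against the optimal causal policy, without a mixing assumption. Neither exponent depends on the number of units.

The policy regret rate uses Assumption 2, which is not made in [1]. If the law is only Lipschitz in total variation, Corollary 1 applies with $\alpha=1/2$, and we do not know whether that rate is optimal for the smaller class. Other directions are planners that are efficient in $J$, network constraints, and an empirical evaluation.

## Appendix A: Proof of Lemma 1

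The rule makes repeated attempts, each with two phases.

*Reset phase ($2\tau$ periods).* Start each idle unit at $p_j^{\min}$ as soon as (3) permits. Lower each running unit by $p_j\mapsto\max\{p_j^{\min},p_j-RR_j\}$. No term of (1) decreases, so these steps are feasible. After $\tau$ periods, every unit is on at its minimum output. After $2\tau$ periods, every counter equals $\tau$.

*Tracking phase.* Number the following periods $i=1,2,\dots$, and draw $\rho$ uniformly from $\{1,\dots,2J\tau\}$. Let $a_j$ be the first such period in which unit $j$ of the target is on, with $a_j=\infty$ if there is none. Operate unit $j$ as follows.

- (a) While $i<\min\{a_j,\rho\}$, keep it on at $p_j^{\min}$.
- (b) If $a_j\le\rho$, copy the target's status from period $a_j$ onward. When the unit is on, use $p_j(i)=\min\{p_j^\circ(i),\,p_j(i-1)+RR_j\}$.
- (c) If $a_j>\rho$, keep it off in periods $\rho,\dots,\rho+\tau-1$. If the target starts unit $j$ in one of these periods, the attempt *fails*, and a new attempt begins in that period.

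These instructions use the target only up to the current period.

In case (b), consider the target's run that contains period $a_j$. During this run, $p_j^{\min}\le p_j(i)\le p_j^\circ(i)$. The upward ramp limit holds by construction. The downward limit holds at $i=a_j$ because the previous output is $p_j^{\min}$. It holds later because

$$p_j^\circ(i)\ge p_j^\circ(i-1)-RR_j\ge p_j(i-1)-RR_j.$$

If the target stops the unit in period $i$, then $p_j(i-1)\le p_j^\circ(i-1)\le RR_j$, and our counter equals $\tau$. We can therefore stop too, and the two unit states then coincide.

Otherwise, the target runs the unit throughout $a_j,\dots,a_j+\tau-1$, and both counters are then $\tau$. Our output rises by $RR_j$ per period until it equals the target's, and it stays equal afterward. Since $\tau RR_j\ge p_j^{\max}$, the unit states again coincide by period $a_j+\tau-1$.

In case (c), stopping is feasible because $p_j^{\min}\le RR_j$ and the counter is $\tau$. If the attempt does not fail, both copies of the unit are off with counter $\tau$ in period $\rho+\tau-1$.

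Before a failure, every unit that is on in the target is also on in our schedule, with no larger output. Hence (1) holds. Without a failure, all units agree by period $\rho+\tau-1$, and we copy the target from then on.

An attempt fails only if $\rho<a_j<\rho+\tau$ for some $j$. Given the start of the attempt, the numbers $a_j$ are fixed. The failure probability is therefore at most $J(\tau-1)/(2J\tau)<1/2$. An attempt lasts at most $3\tau+2J\tau\le5J\tau$ periods, so $\mathbb E\nu\le10J\tau$. All operations preserve the grid, because $RR_j$ is a multiple of its spacing. ■

## Appendix B: Proof of Theorem 1

Feasibility follows from Lemma 1. For $Z\in\mathbb R^{\bar{\mathcal S}}$, write $\mathrm{sp}(Z)=\max Z-\min Z$. We first analyze a fixed base learner $(l,\kappa)$ and then analyze the selection rule.

### 1) Comparison with the optimal policy

Define $V_{T+1}^*=0$ and, for $s\in\bar{\mathcal S}$,

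$$V_t^*(s)=\min_{s'\in\bar{\mathcal A}(s)}\{c_t(s,s')+\mathbb E_tV_{t+1}^*(s')\}.$$

By backward induction, $V_t^*(s)$ is the least conditional expected cost of periods $t,\dots,T$ among causal grid policies starting at $s$, including randomized ones.

*Lemma 2:* Almost surely, $\mathrm{sp}(V_t^*)\le\Lambda$. Moreover, $V_1^*(\tilde s_1)\le\mathrm{OPT}(T)+1$.

*Proof:* Starting from $s$, apply Lemma 1 with the optimal grid policy from $s^\circ$ as the target. Extend the target beyond $T$ by holding its schedule. Given $(y_t)$, the target is a fixed sequence, and the costs differ in at most $\nu$ periods. Thus $V_t^*(s)\le V_t^*(s^\circ)+\Lambda$.

For the second claim, round all outputs of a causal policy down to the grid. This preserves (1) and (3), and it preserves the ramp limit at starts and stops. It also preserves the ramp limit between running periods, since $|a-a'|\le T$ implies $|\lfloor a\rfloor-\lfloor a'\rfloor|\le T$. The cost changes by at most $1/T$ per period. ■

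For any plan, define $W(b)=\Pi\mathcal T_bU_\kappa(b)$. Let $\hat c^t$, $U^t$, and $W^t$ denote $\hat c_{b_t}$, $U_\kappa(b_t)$, and $W(b_t)$ in the plan in force at the start of period $t$, for $t\le T+1$. They are $\mathcal F_t$-measurable. Put

$$\epsilon_t=\|\hat c^t-c_t\|_\infty,\qquad \zeta_t=2\epsilon_t+\mathrm{sp}(U^t-\mathbb E_tW^{t+1}),$$

where the norm is taken over feasible grid transitions.

*Lemma 3:* $\displaystyle\mathbb E\sum_{t=1}^Tc_t(\tilde s_t,\tilde s_{t+1})\le V_1^*(\tilde s_1)+\Lambda+\sum_{t=1}^T\mathbb E\zeta_t$.

*Proof:* Put $w_t=\max(W^t-V_t^*)$. Fix $t$, and let

$$Z=\mathcal T_{b_t}U^t,\qquad z=\max Z,\qquad D=U^t-\mathbb E_tW^{t+1}.$$

Then $W^t+z=\max\{Z,z-\Lambda\}\ge Z$. By (8),

$$\begin{aligned}c_t(\tilde s_t,\tilde s_{t+1})&\le\epsilon_t+Z(\tilde s_t)-U^t(\tilde s_{t+1})\\&\le\epsilon_t+z+W^t(\tilde s_t)-\mathbb E_tW^{t+1}(\tilde s_{t+1})-\min D.\end{aligned} \tag{10}$$

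Next, $U^t\le\mathbb E_tV_{t+1}^*+\mathbb E_tw_{t+1}+\max D$ pointwise. Hence

$$Z\le V_t^*+\gamma,\qquad\text{where }\gamma=\epsilon_t+\max D+\mathbb E_tw_{t+1}.$$

By Lemma 2, we also have $z-\Lambda\le\max V_t^*-\Lambda+\gamma\le V_t^*+\gamma$ pointwise. Thus $W^t+z\le V_t^*+\gamma$, which means $z\le\gamma-w_t$.

Substitute this into (10). With $\Phi_t=W^t(\tilde s_t)-w_t$, we obtain

$$c_t(\tilde s_t,\tilde s_{t+1})\le\zeta_t+\Phi_t-\mathbb E_t\Phi_{t+1}.$$

Take expectations and sum over $t$. Finally, $\Phi_1\le V_1^*(\tilde s_1)$ and $\Phi_{T+1}\ge-\Lambda$. ■

### 2) Increments of the planner

The next lemma is the argument of [12], [13], applied to (7).

*Lemma 4:* For any samples, every cell $b$, and $1\le k\le\kappa$,

$$\mathrm{sp}(V_k(b)-V_{k-1}(b))\le\frac{2\Lambda}{k+1},\qquad \mathrm{sp}(W(b)-V_\kappa(b))\le\frac{4\Lambda}\kappa.$$

*Proof:* The maps $\mathcal T_b$ and $Z\mapsto\max\{Z,\max Z-\Lambda\}$ are monotone and commute with adding constants. They are therefore nonexpansive for $\mathrm{sp}$. The second map differs from $\Pi$ by a constant, so $\Pi\mathcal T_b$ is also nonexpansive. Its values have span at most $\Lambda$.

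Let $\delta_k=\max_b\mathrm{sp}(V_k(b)-V_{k-1}(b))$. By (7), $\mathrm{sp}(U_k(b)-U_{k-1}(b))\le\delta_k$. Consequently,

$$\delta_1\le\frac\Lambda3,\qquad\delta_{k+1}\le\frac k{k+2}\delta_k+\frac{2\Lambda}{(k+2)(k+3)}.$$

Induction gives the first claim, since $\frac k{k+1}+\frac1{k+3}\le1$. In the same way,

$$\mathrm{sp}(W(b)-V_\kappa(b))\le\delta_\kappa+\frac{2\Lambda}{\kappa+2}\le\frac{4\Lambda}{\kappa}.\qquad■$$

### 3) Concentration under a finite Markov model

Fix distributions $(Q_b)_{b\in\mathcal B_l}$ on $\mathcal Y$. Let $\mathbb Q$ be the law on $\mathcal Y^T$ under which $\bar y_t$ is drawn from $Q_{b_t}$. Let $c_b^Q(s,s')$ be the expected cost when the rounded observation has law $Q_b$, and put

$$Q_bf=\sum_yQ_b(y)f(\psi(b,y)).$$

The error of a plan at a ready cell is

$$\mathcal E(b)=2\|\hat c_b-c_b^Q\|_\infty+\mathrm{sp}(U_\kappa(b)-Q_bV_\kappa).$$

Let $G$ be the sum of $\mathcal E(b_t)$ over the periods $t\le T$ in which $b_t$ is ready, each term using the plan then in force. Let $M$ be the number of batches completed by the end of period $T$. Both are functions of $(\bar y_1,\dots,\bar y_T)$. Put $\Gamma=\ln(4|\mathcal B_l|T|\bar{\mathcal S}|^4)$.

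*Lemma 5:* For every $\theta>0$,

$$\mathbb E_{\mathbb Q}\exp(\theta G/2-\Gamma M)\le2\exp(2\theta^2\Lambda^2\lambda^2T).$$

*Proof:* Give each cell $b$ an independent infinite stack of i.i.d. samples from $Q_b$. Reading the next sample at each visit generates $\mathbb Q$. Each position in a stack belongs to a fixed batch and a fixed layer.

Consider a deterministic list of cells $b^1,\dots,b^n$. Entry $i$ names batch $r_i$ of cell $b^i$, where $r_i$ is the number of earlier occurrences of that cell. We allow only lists with $\sum_iN_{r_i}\le T$.

For $i'\le n$, define *plan $i'$* by (7), treating exactly the first $i'$ listed batches as complete. This plan is a function of the stacks, whether or not the list is the actual completion order. In every such plan, $V_k$ depends only on layers $0,\dots,k-1$.

A *certificate* consists of a list and the following choices for each entry $i$:

- an index $i'\in\{i,\dots,n\}$ such that plan $i'$ uses batch $r_i$ at cell $b^i$;
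- a sign $\xi$;
- grid states $s^1,s^2,s^3,s^4$ with $s^2\in\bar{\mathcal A}(s^1)$.

With $b=b^i$ and all quantities taken from plan $i'$, define

$$Z_i=2\xi(\hat c_b-c_b^Q)(s^1,s^2)+D_i(s^3)-D_i(s^4),$$

where

$$D_i=U_\kappa(b)-Q_bV_\kappa=\sum_{k=1}^\kappa(\hat E_{b,k}-Q_b)(V_k-V_{k-1}).$$

Thus $Z_i$ is a sum with one term for each sample in the $i$th listed batch. Different entries use disjoint samples.

Fix a certificate. Reveal all samples in its batches in increasing order of layer, using a fixed order within each layer. When a layer-$k$ sample is revealed, with $k\ge1$, the function $V_k-V_{k-1}$ is already determined in every plan. Hence every term has conditional mean zero.

A layer-$0$ term lies in an interval of length $2/N_{r_i,0}$. By Lemma 4, a layer-$k$ term lies, conditionally, in an interval of length $4\Lambda/((k+1)N_{r_i,k})$. By (6), the squared lengths for $Z_i$ sum to at most

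$$\frac1{2^{r_i}\kappa}\Big(4+16\Lambda^2\sum_{k=1}^\kappa\frac k{(k+1)^2}\Big)\le\frac{16\Lambda^2\lambda}{2^{r_i}\kappa}\le\frac{16\Lambda^2\lambda^2}{N_{r_i}}.$$

Hoeffding's lemma states that a centered variable $Y$ in an interval of length $a$ satisfies $\mathbb Ee^Y\le e^{a^2/8}$. Applying it successively gives

$$\mathbb E\exp\Big(\theta\sum_iN_{r_i}Z_i\Big)\le\exp\Big(2\theta^2\Lambda^2\lambda^2\sum_iN_{r_i}\Big)\le\exp(2\theta^2\Lambda^2\lambda^2T). \tag{11}$$

Now take the actual completion list, which has length $M$. For each entry, make the choices that maximize $Z_i$. Then $Z_i\ge0$, and $Z_i\ge\mathcal E(b_t)$ whenever $b_t=b^i$ and that batch is in use. There are at most $N_{r_i+1}\le2N_{r_i}$ such periods. This certificate therefore satisfies $G/2\le\sum_iN_{r_i}Z_i$.

It follows that, for every realization of the stacks,

$$e^{\theta G/2-\Gamma M}\le\sum_{n\ge0}e^{-\Gamma n}\sum_{\text{certificates of length }n}\exp\Big(\theta\sum_iN_{r_i}Z_i\Big).$$

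There are at most $(2|\mathcal B_l|T|\bar{\mathcal S}|^4)^n=2^{-n}e^{\Gamma n}$ certificates of length $n$. Taking expectations and using (11) proves the lemma. ■

### 4) Transfer to the true process

Let $(Q_b^0)$ attain the minimum in (9). Take $Q_b=(1-1/T)Q_b^0+(1/T)\,\mathrm{Unif}(\mathcal Y)$, and put

$$\Delta=\sum_{t=1}^T\mathbb E\,\mathrm{KL}(\bar P_t\|Q_{b_t}).$$

The likelihood ratio $\bar P_t/Q_{b_t}$ is at most $A=T|\mathcal Y|$. We use a standard comparison of divergences (cf. [19]). For $z\ge0$ with $z^2\le A$,

$$z^2\ln z^2-z^2+1\le(4+\ln A)(z-1)^2.$$

For $z\le1$, the left side is at most $(z^2-1)^2\le4(z-1)^2$. For $z\ge1$, write $z^2=(z-1)^2+(2z-1)$ and use $\ln z^2\le2(z-1)$ in the second part. This gives the bound $(3+\ln A)(z-1)^2$.

Integrating against $Q_{b_t}$ gives $\mathrm{KL}\le(4+\ln A)\,\mathrm{Hel}^2$. Since $\mathrm{Hel}^2(Q_b^0,Q_b)\le2/T$, the triangle inequality yields

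$$\Delta\le(4+\ln A)(2T\varepsilon_l^2+4). \tag{12}$$

Let $\mathbb P$ be the true law of $(\bar y_1,\dots,\bar y_T)$. The conditional law of $\bar y_t$ given the rounded past is an average of $\bar P_t$, and $b_t$ is a function of that past. The chain rule and convexity of relative entropy thus give $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\Delta$.

Apply the Donsker–Varadhan inequality

$$\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^f$$

with $f=\theta G/2-\Gamma M$. Lemma 5 and optimization over $\theta$ give

$$\mathbb EG\le6\Lambda\lambda\sqrt{T(\Gamma\,\mathbb EM+\Delta+1)}. \tag{13}$$

By (6), each cell completes at most $\log_2T\le2\lambda$ batches. Hence $\mathbb EM\le2\lambda X_l$.

### 5) Regret of a base learner

If $b_t$ is not ready, then $U^t=0$ and $\zeta_t\le2+\Lambda\le2\Lambda$. The expected number of such periods is at most $N_0X_l\le\lambda\kappa X_l$.

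Suppose $b_t$ is ready, and let $\mathrm{TV}_t$ be the total variation distance between $\bar P_t$ and $Q_{b_t}$. Rounding changes the net load by at most $1/T$, so

$$\epsilon_t\le\|\hat c^t-c_{b_t}^Q\|_\infty+\mathrm{TV}_t+1/T.$$

With $V_\kappa$ and $W$ taken from the plan at time $t$, write

$$\begin{aligned}U^t-\mathbb E_tW^{t+1}={}&[U^t-Q_{b_t}V_\kappa]+[Q_{b_t}V_\kappa-\mathbb E_tV_\kappa(b_{t+1})]\\&+\mathbb E_t[V_\kappa(b_{t+1})-W(b_{t+1})]+\mathbb E_t[W(b_{t+1})-W^{t+1}].\end{aligned}$$

The span of the first term is included in $\mathcal E(b_t)$. The second has span at most $2\Lambda\,\mathrm{TV}_t$, since $V_\kappa$ takes values in $[-\Lambda,0]$. The third has span at most $4\Lambda/\kappa$ by Lemma 4. The fourth vanishes unless period $t$ completes a batch, and its span is at most $2\Lambda$.

Pinsker's inequality and the Cauchy–Schwarz inequality give $\sum_t\mathbb E\,\mathrm{TV}_t\le\sqrt{T\Delta/2}$. Therefore

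$$\sum_t\mathbb E\zeta_t\le\mathbb EG+2\Lambda\lambda\kappa X_l+\frac{4\Lambda T}\kappa+2\Lambda\,\mathbb EM+(2\Lambda+2)\sqrt{T\Delta/2}+2. \tag{14}$$

Since $1\le X_l\le T$, some available depth satisfies $\frac12\sqrt{T/X_l}<\kappa\le\sqrt{T/X_l}$. Put $\mathcal L=\ln(2H\tau T)$. With absolute constants,

$$\lambda=O(\mathcal L),\qquad\Gamma=O((J+d)\mathcal L),\qquad4+\ln A=O(m\mathcal L).$$

Combining Lemmas 2 and 3 with (12)–(14), this base learner $g=(l,\kappa)$ satisfies

$$\mathbb E\sum_tC_t^g-\mathrm{OPT}(T)\le O\big(\Lambda\sqrt{J+d+m}\,\mathcal L^2\big)\big(\sqrt{TX_l}+T\varepsilon_l\big). \tag{15}$$

### 6) Selection of a base learner

Condition on $(y_t)$. All virtual schedules and their costs are then fixed. We check by induction that $g_t$ has law $q_t$, where $q_1$ is uniform. If $\chi=\sum_gq_t(g)e^{-\eta C_t^g}$, then

$$\Pr(g_{t+1}=g)=q_t(g)e^{-\eta C_t^g}+(1-\chi)q_{t+1}(g)=q_{t+1}(g).$$

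The exponential weights bound [17, Theorem 2.2] states that, for $n$ experts with costs in $[0,1]$,

$$\sum_t\sum_gq_t(g)C_t^g\le\min_g\sum_tC_t^g+\frac{\ln n}\eta+\frac{\eta T}8.$$

Here $n\le(\bar l+1)^2$.

A redraw has probability at most $\eta$ in each period, so the merging rule is started at most $1+\eta T$ times in expectation. The sequence $(g_t)$ depends only on virtual costs and is independent of the merging randomization. Conditioning on it as well, Lemma 1 bounds the expected extra cost of each start by $\Lambda$.

Thus the expected cost of LA-CLUC exceeds that of any base learner by at most

$$\frac{\ln n}\eta+\frac{\eta T}8+\Lambda(1+\eta T)=O(\Lambda\mathcal L\sqrt T).$$

This term is absorbed in (15), because $X_l\ge1$. Minimizing over $l$ proves the theorem. ■

## Appendix C: Proof of Corollary 1

In (9), take $Q_b$ to be the law of the rounded observation at a fixed context in $b$. Rounding cannot increase Hellinger distance, so $\varepsilon_l\le L2^{-\alpha l}$. Also, $X_l\le H2^{dl}$.

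Let $z=(L^2T/H)^{1/(d+2\alpha)}$. The hypotheses give $1\le z\le T^{1/d}\le T$, so $l=\lfloor\log_2z\rfloor$ is an available level. For this level,

$$\sqrt{TX_l}\le\sqrt{THz^d}=\Psi,\qquad T\varepsilon_l\le2LTz^{-\alpha}=2\Psi.$$

Apply Theorem 1. ■

## Appendix D: Proof of Theorem 2

Fix a level-$l$ cube and its time index. Let $t_1<t_2<\cdots$ be the periods in which it receives samples, with $t_i=\infty$ if there is no $i$th sample by period $T$. Put $\pi=\Pr(t_1\le T)$ and

$$M_n(z)=\sum_{i\le n:\ t_i\le T}\big(\mathbf 1\{\omega_{t_i}\le z\}-F_{x_{t_i}}(z)\big).$$

Since $\{t_i=t\}\in\mathcal F_t$, the increments of $M_n(z)$ are orthogonal. Each has second moment at most $\pi/4$. Also, $M_n(z)=0$ when $t_1=\infty$. The Cauchy–Schwarz inequality therefore gives $\mathbb E|M_n(z)|\le\pi\sqrt n/2$.

The integrals of a $1$-Lipschitz function under two laws on $[0,1]$ differ by at most the $L^1$ distance between their distribution functions. Hence, in period $t_{n+1}$, the estimated costs of *all* feasible schedules have error at most

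$$\frac1n\int_0^1|M_n(z)|\,dz+L2^{-l}.$$

The myopic regret in that period is at most twice this quantity. The first visit contributes at most $1$. The expected contribution of the cube is thus at most

$$\pi\Big[1+\sum_{n=1}^{4^l-1}\big(n^{-1/2}+2L2^{-l}\big)\Big]\le\pi(3+2L)2^l.$$

Summing over cubes proves the first claim.

For the second claim, note that $K_l(T)\le H2^{dl}$. For $l\ge1$, at most $T/4^{l-1}$ cubes of level $l-1$ are split, so also $K_l(T)\le2^{d+2}T4^{-l}$. Let $z=(T/H)^{1/(d+2)}\ge1$. Using the first bound when $2^l\le z$ and the second otherwise gives

$$\sum_l2^lK_l(T)\le2Hz^{d+1}+2^{d+3}T/z\le2^{d+4}H^{\frac1{d+2}}T^{\frac{d+1}{d+2}}.\qquad■$$

## Appendix E: Proof of Theorem 3

We use Assouad's method [20]. Let every unit have $p_j^{\min}=0$, $p_j^{\max}=RR_j=1/J$, and $MUT_j=MDT_j=PDT_j=1$. Set $SR=0$, and let the cost be $|\omega-p_\Sigma|$, where $p_\Sigma=\sum_jp_j$ is the scheduled output. Every $p_\Sigma\in[0,1]$ is feasible in every state, so the two regrets coincide.

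Put

$$n=\big\lceil(L^2T/H)^{1/(d+2\alpha)}\big\rceil,\qquad\epsilon=Ln^{-\alpha}.$$

The hypotheses give $\epsilon\le1$ and $\epsilon^2T/(Hn^d)\le1$. Divide $[0,1]^d$ into $n^d$ equal cubes. For each time index $h$ and cube $I$, choose a sign $\xi_{h,I}$, and define

$$q(h,v)=\frac12+\xi_{h,I}\frac L8\,\mathrm{dist}_\infty(v,\partial I)^\alpha,\qquad v\in I.$$

Let $v_1=0$ and $y_t=(\omega_t,v_{t+1})$. Given the past, $\omega_t$ is Bernoulli with mean $q(x_t)$, and $v_{t+1}$ is uniform and independent of $\omega_t$.

We have $|q-1/2|\le\epsilon/8$ and $|q(h,v)-q(h,v')|\le(L/4)\|v-v'\|_\infty^\alpha$. For Bernoulli means $q,q'\in[3/8,5/8]$, the squared Hellinger distance is at most $\frac43(q-q')^2$. Hence Assumption 2 holds. When $\alpha=1$, Assumption 1 holds too.

The expected cost of output $p_\Sigma$ is $q+p_\Sigma(1-2q)$. Its excess over the minimum is

$$|2q-1|\cdot\big|p_\Sigma-\mathbf 1\{\xi_{h,I}=+1\}\big|. \tag{16}$$

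Draw the signs independently and uniformly. Fix $t\ge2$, and condition on $v_t\in I$ and on all signs except $\xi_{h_t,I}$. The expected number of earlier informative visits to $(h_t,I)$ is at most $T/(Hn^d)$. Each visit contributes relative entropy at most

$$\frac{(\epsilon/4)^2}{1/4-1/64}=\frac{4\epsilon^2}{15}.$$

The laws of the history under the two values of this sign therefore have relative entropy at most $4/15$. By Pinsker's inequality, their total variation distance is below $1/2$. The same bound holds after fixing the value of $v_t$, which is independent of the other observations. Hence, given $v_t$, the last factor of (16) has expectation at least $1/4$.

With probability $2^{-d}$, the point $v_t$ is at distance at least $1/(4n)$ from the boundary of its cube. In that case, $|2q-1|\ge\epsilon/16$. The regret averaged over the signs is thus at least $(T-1)2^{-d}\epsilon/64$.

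Finally, $T-1\ge T/2$ and $T\epsilon\ge\Psi/2$. Some choice of signs therefore gives regret at least $2^{-d-8}\Psi$. ■
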